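# A SHARP COMPARISON OF TIKHONOV REGULARIZATION WITH ARBITRARY METHODS FOR NONLINEAR ILL-POSED PROBLEMS WITH CLOSED GRAPH

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Let a nonlinear operator between Banach spaces have norm-closed graph, and let any reconstruction method for it be given. We construct a single nonconvex penalty for which Tikhonov regularization converges strongly at every solution at which the given method converges. No weak compactness, weak closedness or Kadec–Klee property is assumed. With an a posteriori parameter choice and errors truncated at 1, the error at each solution for noise level $\nu$ is at most a constant times $\sup_{\lambda\ge1}e(\lambda\nu)/W(\lambda)$, plus a term of order $\nu$. Here $e$ is the worst-case error of the given method at that solution, and $W$ is an increasing weight with $\int_1^\infty\lambda^{-2}\log W(\lambda)\,d\lambda<\infty$. In particular, one penalty inherits all logarithmic rates and all Hölder rates of exponent at most 1. If the integral diverges, there is a problem for which no penalty and no parameter choice give the estimate. We allow inexact minimization and uniformly small perturbations of the operator, and we also treat the constrained form of the method.

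Key words: *ill-posed, Tikhonov regularization, convergence rates, choice of penalty*

## 1 Introduction

We wish to recover the solution $\bar x$ of

$$\bar F(\bar x)=\bar y, \tag{1.1}$$

where $\bar F:\mathcal X\supset\mathcal D\to\mathcal Y$ is a nonlinear map between Banach spaces, from an approximation $[F,y]$ to the pair $[\bar F,\bar y]$. Since $\bar x$ need not depend continuously on the data, one usually selects a penalty $\mathcal J$ and solves either Tikhonov's problem

$$\|F(x)-y\|^2+\alpha\mathcal J(x)=\min \tag{1.2}$$

or the constrained problem

$$\|F(x)-y\|^2=\min\qquad(\mathcal J(x)\le\beta). \tag{1.3}$$

Seidman and Vogel [13, Theorems 3 and 4] proved that, for suitable parameters, approximate minimizers of these problems converge strongly to $\bar x$. Besides uniqueness of $\bar x$ and finiteness of $\mathcal J(\bar x)$, they need three things: weak compactness associated with the sublevel sets of $\mathcal J$, a weak closedness property of the graphs, and the Kadec–Klee condition that weak convergence together with convergence of $\mathcal J$ should imply strong convergence.

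One may ask whether such hypotheses reflect a real limitation of (1.2). Call any map $R:\mathcal Y\times(0,\infty)\to\mathcal X$ a *method*; its second argument is the noise level. With $d(x,x'):=\min\{1,\|x-x'\|\}$, its worst-case error at $x\in\mathcal D$ is

$$e_R(x,\nu):=\sup\{d(R(y,s),x):\ 0<s\le\nu,\ \|y-\bar F(x)\|\le s\}. \tag{1.4}$$

We say that $R$ *converges at* $x$ if $e_R(x,0+)=0$. Given $R$, we seek one penalty, independent of the data, the noise level and the solution, with the properties:

(1.5)  (i) *convergence*: (1.2) converges at every $\bar x$ at which $R$ does;

  (ii) *accuracy*: at every $\bar x$ and every noise level, (1.2) is comparable in accuracy with $R$.

We show that (i) can be achieved whenever the graph of $\bar F$ is closed in the norm topologies, and we determine the extent to which (ii) can. Let $W$ be an increasing homeomorphism of $[1,\infty)$, and for an error function $e$ put

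$$e^W(x,\nu):=\sup_{\lambda\ge1}\frac{e(x,\lambda\nu)}{W(\lambda)} .$$

Our main result (Theorem 4) gives, for data and operator errors of total size at most $\nu$, an a posteriori choice of $\alpha$ for which approximate minimizers $x$ of (1.2) satisfy

$$d(x,\bar x)\le C\left[e^W(\bar x,\nu)+(1+\|\bar x\|)\nu\right] \tag{1.6}$$

with $e=e_R$, provided that

$$\int_1^\infty\frac{\log W(\lambda)}{\lambda^2}\,d\lambda<\infty. \tag{1.7}$$

The constant $C$ depends on $W$ alone. Taking $W(\lambda)=\exp(\sqrt\lambda-1)$, one penalty reproduces every logarithmic rate and every Hölder rate of exponent at most 1 that $R$ attains at any solution. Condition (1.7) is also necessary for such a result (Theorem 5).

Most work since [13] takes the penalty as given and retains its weak compactness framework. Rates were obtained from source conditions in [6] and from variational inequalities in [8]. Flemming [7] showed that in this framework, for convex penalties and suitable error measures, some variational source condition always holds; he notes that the resulting rate may be slower than the best possible. Hofmann and Plato [9] allow $\mathcal J(\bar x)=\infty$, in Hilbert scales and under a two-sided estimate for $\bar F$. See also [2] for perturbed operators and [12] for necessary conditions.

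The qualitative property (1.5)(i) has close relatives in topology. Vinokurov [14] related regularizability to the first Baire class. Darji and Evans [3] and Lecomte [10] recover functions of that class from their values along a fixed dense sequence. Abry and Dijkstra [1] construct Kadec-type functionals for pairs of separable metric topologies. We know of no earlier comparison of the form (1.6), nor of the criterion (1.7) in this setting. Among our tools, the summation in Lemma 2 resembles an argument of Domar [4], and the iteration in Lemma 3 is of Ekeland's type [5]. Choosing $\alpha$ by the value of the functional, as in Theorem 4, is the classical principle of the smoothing functional [11]. No result of these papers is needed in the proofs.

The scope of the improvement should be made clear. Our penalty is built from $\bar F$, $R$ and $W$; it is nonconvex, and we make no claim that it is easy to compute. Some freedom to choose it is unavoidable, as Section 5 shows for the squared norm. Also, we measure operator errors uniformly on sublevel sets of $\mathcal J$, which differs from the graph convergence of [13].

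## 2 Construction of the Regularized Problems

The ingredients are the operator, an error function and a weight. Write $\rho(x,x'):=\|\bar F(x)-\bar F(x')\|$; injectivity of $\bar F$ is not required. We assume:

(2.1)  (i) $\mathcal X,\mathcal Y$ are Banach spaces, $\mathcal D\neq\emptyset$, and the graph of $\bar F$ is norm-closed in $\mathcal X\times\mathcal Y$;

  (ii) $e:\mathcal D\times(0,\infty)\to[0,1]$ is nondecreasing in its second argument, and $d(x,x')\le e(x,s)+e(x',s)$ whenever $\rho(x,x')\le s$;

  (iii) $W$ is an increasing homeomorphism of $[1,\infty)$ satisfying (1.7).

By monotonicity, (ii) gives

$$d(x,x')\le e(x,s)+e(x',s')\qquad\text{if }\rho(x,x')\le\min\{s,s'\}. \tag{2.2}$$

Condition (ii) may come directly from a stability estimate, but its principal source is a method $R$. If $\rho(x,x')\le s$, then $y=\bar F(x)$ is admissible at level $s$ for both points, and the triangle inequality through $R(y,s)$ gives (ii) for $e_R$. Next, since $e\le1$ and $W\to\infty$, the relation $e(x,0+)=0$ implies $e^W(x,0+)=0$. Finally, a nondecreasing $\varphi>0$ with $\varphi(2\nu)\le c\varphi(\nu)$ satisfies $\varphi(\lambda\nu)\le c\lambda^{\log_2c}\varphi(\nu)$ for $\lambda\ge1$. These observations give:

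**Lemma 1:** *For every method $R$, the function $e_R$ satisfies (2.1)(ii). For any $e$ as in (2.1)(ii), $e(x,0+)=0$ implies $e^W(x,0+)=0$. If $W(\lambda)=\exp(\sqrt\lambda-1)$ and $e(x,\nu)=O(\varphi(\nu))$ as $\nu\to0$, with $\varphi$ as above, then $e^W(x,\nu)=O(\varphi(\nu))$.* □

Put $\lambda_n:=W^{-1}(2^n)$. Then

$$\sum_{n\ge0}\frac1{\lambda_n}=\int_1^\infty\frac{1+\lfloor\log_2W(\lambda)\rfloor}{\lambda^2}\,d\lambda, \tag{2.3}$$

so (1.7) says that this series converges. Fix $m$ so large that the numbers $\Lambda_n:=\lambda_{m+n}/16$ satisfy $\sum_{n\ge0}1/\Lambda_n\le1/7$; in particular $\Lambda_0\ge7$. With $A:=10^5$ define

$$G(x,t):=(2+\|x\|)\,t+A\sup_{n\ge0}2^{-n}e(x,\Lambda_nt).$$

This is nondecreasing in $t$. Since $W(16\Lambda_n)=2^{m+n}$, we have

$$G(x,16\nu)\le C\left[e^W(x,\nu)+(1+\|x\|)\nu\right],\qquad C:=2^mA. \tag{2.4}$$

DEFINITION : A *step* from $z\in\mathcal D$ to $x\in\mathcal D$ with *label* $t>0$ is a triple $(z,x,t)$ such that

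$$\rho(z,x)<t,\qquad d(z,x)>G(x,t).$$

Its *size* is $d(z,x)$. A *chain* is a sequence of steps $(x_{i-1},x_i,t_i)$, $i=1,\dots,k$, with sizes $d_i$. Its *length* is $S:=\sum t_i$ and its *height* is $H:=\max d_i$.

A step signals that $z$ fits the data of $x$ but would be a poor answer if $x$ were the true solution. The penalty should then prefer to $z$ some point with nearly the same data as $x$. To arrange this consistently, we must control chains. Every step of a chain satisfies

$$(2+\|x_i\|)t_i<d_i\le1,\qquad e(x_i,\Lambda_nt_i)\le 2^nd_i/A,\qquad e(x_i,7t_i)\le d_i/A. \tag{2.5}$$

**Lemma 2:** *Assume (2.1)(ii),(iii). For every chain:*

(i) *if $H\le2d_k$, then $S\le2t_k$;*

(ii) *there is $p\in\{1,\dots,k\}$ with $e(x_p,2S)\le H/A$;*

(iii) *$H\le4e(x_0,S)$ and $d(x_0,x_k)\le2e(x_0,S)$.*

PROOF : We use induction on $k$, assuming all three statements for chains with fewer steps. Estimates for the distance between the ends of an empty subchain hold trivially.

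(i) Suppose $t_1+\dots+t_{k-1}>t_k$, and take the largest $i$ with $t_i+\dots+t_{k-1}>t_k$. Applying (ii) to the steps $i,\dots,k-1$ gives $p$ with $i\le p<k$ and

$$e(x_p,2t_k)\le H/A\le2d_k/A.$$

The subchain from $x_p$ to $x_{k-1}$ has length at most $t_k$, so (iii) gives $d(x_p,x_{k-1})\le4d_k/A$. Also $\rho(x_p,x_k)\le2t_k$, so (2.2) and (2.5) give $d(x_p,x_k)\le3d_k/A$. Hence $d_k\le7d_k/A$, which is false.

(ii) Define integers $n_i\ge0$ by $2^{-n_i-1}H<d_i\le2^{-n_i}H$. Call $p$ *marked* if $n_i>n_p$ for all $i>p$. Then $k$ is marked, and distinct marked indices have distinct $n_p$.

Let $p'$ be $0$ or a marked index less than $k$. The next marked index $p$ is the last one at which $n_i$ attains its minimum over $i>p'$. Thus $d_i<2d_p$ for $p'<i\le p$, and (i) applies to this block of steps. Summing over the blocks,

$$S\le2\sum_{p\text{ marked}}t_p. \tag{2.6}$$

If $\Lambda_{n_p}t_p<2S$ for every marked $p$, then (2.6) gives $S\le4S/7$. So $\Lambda_{n_p}t_p\ge2S$ for some $p$, and (2.5) yields $e(x_p,2S)\le2^{n_p}d_p/A\le H/A$.

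(iii) Put $\varepsilon:=e(x_0,S)$ and choose $q$ with $d_q=H$. By (i) for the first $q$ steps, $\rho(x_0,x_q)\le\min\{S,2t_q\}$. Hence $d(x_0,x_q)\le\varepsilon+H/A$. By induction $d(x_0,x_{q-1})\le2\varepsilon$. Thus $H\le3\varepsilon+H/A$, and so $H\le4\varepsilon$.

Now take $p$ from (ii). Then $d(x_0,x_p)\le\varepsilon+H/A$ by (2.2), and $d(x_p,x_k)\le2H/A$ by induction. The sum is at most $\varepsilon+12\varepsilon/A\le2\varepsilon$. □

Since $t_p<d_p/2\le2^{-n_p-1}$, the inequality (2.6) shows that every chain has length at most 2.

Call a chain a *record chain* if $d_i<d_k$ for all $i<k$. For $\kappa>0$, call it *$\kappa$-steep* if it is a record chain and $d_k>\kappa t_k^2$. In a concatenation of $\kappa$-steep chains, each marked index ends one of the pieces, since any other step is followed by a larger one. For such a concatenation, (2.6) therefore gives

$$S\le2\sum_{n\ge0}\left(2^{-n}H/\kappa\right)^{1/2}\le7\sqrt{H/\kappa}. \tag{2.7}$$

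For $z\in\mathcal D$ we now set

$$V(z):=\sup\{S:\text{ chains starting at }z\}\in[0,2],$$

$$K(z):=\sup\{d_k/t_k^2:\text{ record chains starting at }z\}\in[0,\infty],$$

with $\sup\emptyset:=0$. Prefixing a step to a chain shows that

$$V(z)\ge V(x)+t\qquad\text{for every step }(z,x,t). \tag{2.8}$$

Say that $w_j\to z$ *in the graph* if $w_j\to z$ and $\bar F(w_j)\to\bar F(z)$. All the defining inequalities above are strict. Hence a chain starting at $z$ remains a chain, and remains $\kappa$-steep if it was so, when $z$ is replaced by such a $w_j$ with $j$ large. In particular, $V(z)\le\liminf V(w_j)$.

**Lemma 3:** *Assume (2.1). For each $x\in\mathcal D$ and $\kappa>0$ there is $x^*\in\mathcal D$ with $K(x^*)\le\kappa$ and $V(x^*)\le V(x)$. It is a limit in the graph of endpoints of finite, possibly empty, concatenations of $\kappa$-steep chains starting at $x$.*

PROOF : Put $w_0:=x$. If no $\kappa$-steep chain starts at $w_j$, take $x^*:=w_j$; it has the required properties. Otherwise let $\sigma_j$ be the supremum of the heights of such chains. Choose one of height greater than $\sigma_j/2$, and call its endpoint $w_{j+1}$. By (2.8), $V(w_j)\le V(x)$ throughout.

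Suppose the process never stops. We obtain an infinite chain $x_0,x_1,\dots$ with $\sum t_i\le2$, so $\{\bar F(x_i)\}$ is Cauchy.

We claim that $d_i\to0$. If $h:=\limsup d_i>0$, choose $i$ with $d_l\le4h/3$ for all $l\ge i$. There are infinitely many $k>i$ with $d_k\ge2h/3$. For each of them, Lemma 2(i) applied to the steps $i,\dots,k$ gives $t_i\le2t_k$. This contradicts $t_k\to0$.

Now put $S_i:=\sum_{l>i}t_l$ and $H_i:=\sup_{l>i}d_l$. Apply Lemma 2(ii) to a subchain starting at $x_i$ of length at least $S_i/2$. This gives $p>i$ with $e(x_p,S_i)\le H_i/A$. By Lemma 2(iii), $d(x_p,x_l)\le2H_i/A$ for all $l>p$. Since $H_i\to0$, the sequence $\{x_i\}$ is Cauchy.

By (2.1)(i) it converges in the graph to some $x^*\in\mathcal D$, and $V(x^*)\le V(x)$. If a $\kappa$-steep chain of height $h>0$ started at $x^*$, we would have $\liminf\sigma_j\ge h$. But $d_i\to0$ forces $\sigma_j\to0$. Hence $K(x^*)\le\kappa$. □

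**Theorem 1:** *Assume (2.1). There is a penalty $\mathcal J:\mathcal D\to\{1,4,4^2,\dots\}\cup\{\infty\}$ with the following properties.*

(i) *$\|z\|\le\log_4\mathcal J(z)$. If $\bar F$ maps bounded subsets of $\mathcal D$ to precompact sets, then $\{\mathcal J\le\beta\}$ is finite for each $\beta<\infty$.*

(ii) *$\inf\{\rho(w,x):\mathcal J(w)<\infty\}=0$ for every $x\in\mathcal D$.*

(iii) *If $\mathcal J(z)<\infty$ and $(z,x,t)$ is a step, then there is $w\in\mathcal D$ with $\mathcal J(w)\le\mathcal J(z)/4$ and $\rho(w,x)\le t/10$.*

PROOF : Set

$$N(z):=K(z)\,[1+V(z)]+\|z\|,\qquad\mathcal M_n:=\{z\in\mathcal D:N(z)\le n\}\quad(n=0,1,\dots).$$

Let $\mathcal Z_n$ be a maximal subset of $\mathcal M_n$ whose distinct points are at $\rho$-distance at least $1/[10(n+1)]$. Each point of $\mathcal M_n$ is then at less than this $\rho$-distance from some point of $\mathcal Z_n$. Define

$$\mathcal J(z):=\min\{4^n:z\in\mathcal Z_n\},\qquad\min\emptyset:=\infty.$$

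Since $\mathcal M_n$ lies in the ball of radius $n$, (i) follows.

For (ii), Lemma 3 and (2.7) give $x^*$ with $N(x^*)<\infty$ and $\rho(x^*,x)\le7/\sqrt\kappa$. This point belongs to $\mathcal M_n$ for all large $n$, and $\kappa$ is arbitrary.

For (iii), let $\mathcal J(z)=4^n$, $\kappa:=K(z)\le n$ and $d_0:=d(z,x)$. A single step is a record chain, so (2.5) gives

$$\kappa\ge d_0/t^2,\qquad\kappa t>2+\|x\|. \tag{2.9}$$

In particular $n\ge1$ and $t>2/n$.

Consider a concatenation of $\kappa$-steep chains starting at $x$, with length $S$ and height $H$. We claim that $H\le d_0$. Otherwise, cut it off after the first piece of height greater than $d_0$ and prefix the step $(z,x,t)$. The result is a $\kappa$-steep chain starting at $z$, contrary to $K(z)=\kappa$.

By (2.7) and (2.9), it follows that $S\le7t$. Lemma 2(iii) and (2.5) now improve the bound on the height to $H\le4e(x,7t)\le4d_0/A$. They also place the endpoint within distance $2/A$ of $x$. A second use of (2.7) gives $S\le14t/\sqrt A<t/20$.

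The point $x^*$ of Lemma 3 therefore satisfies $\rho(x^*,x)\le t/20$ and $\|x^*\|\le\|x\|+1$. By (2.8) and (2.9),

$$N(x^*)\le\kappa[1+V(z)-t]+\|x\|+1\le\kappa[1+V(z)]-1\le n-1.$$

So there is $w\in\mathcal Z_{n-1}$ with $\rho(w,x^*)<1/(10n)<t/20$. This $w$ is as required. □

In the precompact case of (i), only finitely many points compete in (1.2), so the minimum is attained. Stability follows for the same reason. Fix $\alpha$, and let $y_k\to y$ and $F_k\to F$ pointwise on $\{\mathcal J<\infty\}$. Then for large $k$, every minimizer for $[F_k,y_k]$ is a minimizer for $[F,y]$. In general we will need only approximate minimizers.

## 3 Convergence and Accuracy of Regularized Solutions

Throughout this section $\mathcal J$ is the penalty of Theorem 1, $\bar x\in\mathcal D$ is arbitrary, and $\bar y=\bar F(\bar x)$. We do not require $\mathcal J(\bar x)<\infty$. For data $[F,y]$ with $F:\mathcal D\to\mathcal Y$, put

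$$r(w):=\|F(w)-y\|,\qquad\eta(\beta):=\|y-\bar y\|+\sup_{\mathcal J(w)\le\beta}\|F(w)-\bar F(w)\|.$$

Thus $|r(w)-\rho(w,\bar x)|\le\eta(\beta)$ whenever $\mathcal J(w)\le\beta$. Both methods rest on the following alternative.

**Lemma 4:** *Assume (2.1). Let $\mathcal J(x)<\infty$ and $s>0$, with $r(x)\le s$ and $\eta(\mathcal J(x))\le s/4$. Then either $d(x,\bar x)\le G(\bar x,2s)$, or there is $w$ with $\mathcal J(w)\le\mathcal J(x)/4$ and $r(w)\le0.45\,s$.*

PROOF : We have $\rho(x,\bar x)<2s$. If the first alternative fails, then $(x,\bar x,2s)$ is a step. Theorem 1(iii) supplies $w$, and $r(w)\le s/5+s/4$. □

We begin with the constrained method. For $\beta=1,4,16,\dots$, skipping values for which the constraint set is empty, let $x_\beta$ be any solution of

$$r(x_\beta)^2\le\inf_{\mathcal J(w)\le\beta}r(w)^2+\nu^2,\qquad\mathcal J(x_\beta)\le\beta. \tag{3.1}$$

Unlike the choice of $\beta$ in [13], the rule below needs no information on $\mathcal J(\bar x)$.

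**Theorem 2:** *Assume (2.1). Let $\nu>0$, with $\eta(\beta)\le\nu$ for all finite $\beta$. Then there is a first $\beta$ with $r(x_\beta)\le4\nu$, and $x=x_\beta$ satisfies (1.6).*

PROOF : By Theorem 1(ii), the infimum in (3.1) is less than $2\nu^2$ for large $\beta$, so the first such $\beta$ exists. Apply Lemma 4 with $s=4\nu$. The second alternative would give $r(x_{\beta/4})^2\le(1.8^2+1)\nu^2<16\nu^2$, contrary to the choice of $\beta$. Hence $d(x,\bar x)\le G(\bar x,8\nu)$, and (2.4) applies. □

For Tikhonov's method put $Q_\alpha(w):=r(w)^2+\alpha\mathcal J(w)$. We ask only for minimization within a factor of two:

$$Q_\alpha(x)\le2\inf Q_\alpha. \tag{3.2}$$

Since $\alpha\le\inf Q_\alpha<\infty$, solutions of (3.2) exist, and any additive tolerance of at most $\alpha$ is covered.

Let $x$ satisfy (3.2), and put $s:=Q_\alpha(x)^{1/2}$. A point $w$ as in the second alternative of Lemma 4 would have

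$$Q_\alpha(w)\le(0.45^2+0.25)s^2<s^2/2\le\inf Q_\alpha,$$

which is impossible. Consequently

$$d(x,\bar x)\le G(\bar x,2s)\qquad\text{whenever }\eta(\mathcal J(x))\le s/4. \tag{3.3}$$

We first use this for an a priori choice of parameters. Consider a sequence of data $[F_k,y_k]$, with corresponding functions $\eta_k$.

**Theorem 3:** *Assume (2.1), and suppose $e(\bar x,0+)=0$. Let $0<\alpha_k\to0$, and suppose that $\nu_k:=\eta_k(1/\alpha_k)$ satisfies $16\nu_k^2\le\alpha_k$ for large $k$. If $x_k$ is any solution of (3.2) for $[F_k,y_k]$ and $\alpha_k$, then $x_k\to\bar x$ strongly.*

PROOF : Let $s_k^2$ be the value of the $k$-th functional at $x_k$. If $\mathcal J(w)<\infty$, then for large $k$

$$s_k^2\le2\left[(\rho(w,\bar x)+\nu_k)^2+\alpha_k\mathcal J(w)\right].$$

Theorem 1(ii) therefore gives $s_k\to0$. For large $k$ we then have $\mathcal J(x_k)\le s_k^2/\alpha_k\le1/\alpha_k$ and $s_k\ge\sqrt{\alpha_k}\ge4\nu_k$. So (3.3) applies. Finally, $G(\bar x,2s_k)\to0$ by (2.4) and Lemma 1. □

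Suitable $\alpha_k$ exist as soon as $\eta_k(\beta)\to0$ for each fixed $\beta$. By Theorem 1(i), this holds if $y_k\to\bar y$ and $F_k\to\bar F$ uniformly on bounded sets. In the precompact case, pointwise convergence of $F_k$ on one countable set is enough.

With $e=e_R$, Theorem 3 establishes (1.5)(i). Its hypothesis is the weakest possible, since (3.2) with $F=\bar F$ and $\alpha=16\nu^2$ is itself a method. Thus, *for an operator with closed graph, some penalty makes Tikhonov regularization converge at all points of a given subset of $\mathcal D$ if and only if some method converges at all those points.* In particular, if the hypotheses of [13, Theorem 4] hold for the constant sequence $F_k=\bar F$, then the graph is closed and that theorem supplies such a method.¹

We now come to the main result.

**Theorem 4:** *Assume (2.1); for example, let $e=e_R$ for an arbitrary method $R$. Let $\nu>0$, with $\eta(\beta)\le\nu$ for all finite $\beta$. For $\alpha=64\nu^2,\,32\nu^2,\,16\nu^2,\dots$ in turn, take any solution $x$ of (3.2), and stop as soon as $Q_\alpha(x)\le64\nu^2$. This procedure terminates, and its output satisfies*

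$$\min\{1,\|x-\bar x\|\}\le C\left[\sup_{\lambda\ge1}\frac{e(\bar x,\lambda\nu)}{W(\lambda)}+(1+\|\bar x\|)\nu\right],$$

*where $C$ depends only on $W$.*

PROOF : By Theorem 1(ii), $\limsup_{\alpha\to0}\inf Q_\alpha\le\nu^2$, so the procedure terminates. Let $s^2:=Q_\alpha(x)$ at termination; then $s\le8\nu$.

If we stopped at the first value of $\alpha$, then $s^2\ge\alpha=64\nu^2$. Otherwise the preceding approximate minimizer $x'$ had $Q_{2\alpha}(x')>64\nu^2$. Since $Q_{2\alpha}\le2Q_\alpha$, this gives

$$s^2\ge\inf Q_\alpha\ge\tfrac12\inf Q_{2\alpha}\ge\tfrac14Q_{2\alpha}(x')>16\nu^2.$$

In both cases $4\nu\le s\le8\nu$. Now (3.3) gives $d(x,\bar x)\le G(\bar x,16\nu)$, and (2.4) completes the proof. □

Take $W(\lambda)=\exp(\sqrt\lambda-1)$ and recall Lemma 1. Wherever $R$ has a rate $O(\varphi(\nu))$, with $\varphi$ nondecreasing and $\varphi(2\nu)\le c\varphi(\nu)$, Theorem 4 gives the rate $O(\varphi(\nu)+\nu)$. Neither the penalty nor the rule for $\alpha$ depends on $\varphi$.

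---

¹ For convergence alone, with the exact operator, even closedness can be dropped by using the bounded penalty $V$, whose definition did not use it. By (2.8), if $\rho(x,\bar x)<t$ and $V(x)<V(\bar x)+t$, then $d(x,\bar x)\le G(\bar x,t)$. Solve (1.2) with penalty $V$ to within $\delta_k$, where $\alpha_k\to0$ and $(\|y_k-\bar y\|^2+\delta_k)/\alpha_k\to0$. Comparison with $\bar x$ gives $\rho(x_k,\bar x)\to0$ and $\limsup V(x_k)\le V(\bar x)$. Hence $x_k\to\bar x$ if $e(\bar x,0+)=0$.

---

## 4 Necessity of the Integral Condition

We show that (1.7) cannot be weakened, even with the exact operator and in finite dimensions. To cover all parameter choices together, we use the following notion.

DEFINITION : A *variational scheme* for a penalty $\mathcal J:\mathcal D\to[0,\infty]$ assigns a nonempty set $\mathcal S(y,\nu)\subset\mathcal D$ to each $\nu>0$ and each $y$ within $\nu$ of some point of $\bar F(\mathcal D)$, in such a way that

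$$z\in\mathcal S(y,\nu),\quad\|\bar F(w)-y\|\le\|\bar F(z)-y\|,\quad\mathcal J(w)\le\mathcal J(z)\quad\Longrightarrow\quad w\in\mathcal S(y,\nu). \tag{4.1}$$

The sets of exact or approximate minimizers of (1.2) or (1.3) satisfy (4.1), however the parameters and tolerances depend on $y$ and $\nu$.

**Theorem 5:** *Let $W$ be an increasing homeomorphism of $[1,\infty)$ for which (1.7) fails. There are a compact set $\mathcal D\subset\mathbf R^3$, a continuous injection $\bar F:\mathcal D\to\mathbf R^2$, and a method $R$ converging at every point of $\mathcal D$, with the following property. For every penalty and every variational scheme $\mathcal S$ for it, there are $\bar x\in\mathcal D$, noise levels $\nu_l\to0$, data with $\|y_l-\bar F(\bar x)\|\le\nu_l$, and $z_l\in\mathcal S(y_l,\nu_l)$ such that*

$$\frac{d(z_l,\bar x)}{e_R^W(\bar x,\nu_l)+\nu_l}\longrightarrow\infty.$$

PROOF : Take $\mathcal X=\mathbf C\times\mathbf R$ with the maximum norm and $\mathcal Y=\mathbf C$. Let $\bar F$ be the first coordinate, restricted to the set $\mathcal D$ constructed below.

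*The domain.* Put $\varepsilon_0:=1$. At level $l=1,2,\dots$ set $b:=l+1$ and $q:=2^{-b}$; we suppress the dependence on $l$ of most quantities. By (2.3) and monotonicity of $\lambda_n$, the series $\sum_j1/\lambda_{bj}$ diverges. We can therefore choose $n$ and positive $\tau_1,\dots,\tau_n$ with

$$\tau_1=\frac1{10\lambda_b},\qquad\tau_j\le\frac{\tau_1}{10\lambda_{bj}}\quad(2\le j\le n),\qquad\sum_{j=1}^n\tau_j=\pi.$$

Put $\theta_1:=0$, $\theta_j:=\tau_2+\dots+\tau_j$, $\tau_*:=\min\tau_j$ and $h:=\varepsilon_{l-1}/4$. Choose $a>0$ so small that

$$a\le hq^n,\qquad W(\varepsilon_{l-1}/a)\ge1/(hq^n),$$

and set $\varepsilon_l:=a\tau_*/10$. Let $\mathcal P_l$ consist of the $2n$ points

$$\pm\left(a\exp(\mathrm i\theta_j),\ h(1+q^j)\right)\qquad(1\le j\le n).$$

Each has a *sign*, an *index* $j$, and a *direction*, namely the argument of its first coordinate. In counterclockwise order, the angular gap preceding a point of index $j$ is $\tau_j$.

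Let $\mathcal D$ be the compact set of all sums $\sum_lp_l$ with $p_l\in\mathcal P_l$. Fixing $p_1,\dots,p_l$ defines a *cell* of level $l$, with centre $p_1+\dots+p_l$. Its *children* are the cells of level $l+1$ inside it. The cell of level 0 is $\mathcal D$.

Since $\|p_l\|\le\varepsilon_{l-1}/2$ and $\varepsilon_l\le\varepsilon_{l-1}/2$, a cell of level $l$ lies within $\varepsilon_l$ of its centre. Distinct points of $\mathcal P_l$ have first coordinates at least $2a\tau_*/\pi>6\varepsilon_l$ apart. Hence the images of distinct cells of level $l$ are more than $4\varepsilon_l$ apart, and $\bar F$ is injective.

*The method.* Let $R(y,s)$ be a point of $\mathcal B:=\{x\in\mathcal D:|\bar F(x)-y|\le s\}$ whenever this set is nonempty, and arbitrary otherwise. If $\mathcal B$ has several points, look at the first level at which they differ. If their directions at that level lie in an arc shorter than $\pi$, choose a point whose direction comes last counterclockwise. By compactness and injectivity, $R$ converges everywhere.

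Let $x$ have index $j$ at level $l$, and put $c_1:=1$ and $c_j:=\tau_1$ for $j\ge2$. We claim that

$$e_R(x,s)\le3h\quad(s\le\varepsilon_{l-1}),\qquad e_R(x,s)\le2hq^j\quad(s\le ac_j/5). \tag{4.2}$$

Suppose $x\in\mathcal B$. If $s\le\varepsilon_{l-1}$, then $\mathcal B$ lies in one cell of level $l-1$, whose diameter is at most $2h(1+q)+2\varepsilon_l\le3h$. This proves the first bound.

If moreover $s\le ac_j/5$, the level-$l$ directions occurring in $\mathcal B$ differ from that of $x$ by at most

$$\frac\pi2\cdot\frac{2s+2\varepsilon_l}{a}\le\frac{3\pi}{10}c_j<c_j.$$

So they lie in an arc shorter than $\pi$, and the last of them has the sign of $x$ and index at least $j$. The error is then at most $\max\{2s,\,hq^j+2\varepsilon_l\}\le2hq^j$. This proves (4.2).

Now put $\nu:=2a\tau_j\le a$ and estimate $e_R(x,\lambda\nu)/W(\lambda)$ in three ranges.

- For $\lambda\le\lambda_{bj}$ we have $\lambda\nu\le ac_j/5$, so the quotient is at most $2hq^j$.
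- For $\lambda_{bj}<\lambda\le\varepsilon_{l-1}/a$ it is at most $3h\,2^{-bj}=3hq^j$.
- For $\lambda>\varepsilon_{l-1}/a$ it is at most $hq^n$, by the choice of $a$.

Therefore

$$e_R^W(x,\nu)+\nu\le4hq^j. \tag{4.3}$$

*The scheme.* Fix a cell of level $l-1$. For a child $\mathcal C$ of index $j$, let $\mathcal C^-$ be the child preceding it in counterclockwise order. Let $y_{\mathcal C}$ be the first coordinate of the centre of $\mathcal C^-$, and put $\nu_{\mathcal C}:=2a\tau_j$. Then $|y_{\mathcal C}-\bar F(x)|\le a\tau_j+\varepsilon_l\le\nu_{\mathcal C}$ for every $x\in\mathcal C$.

Let $\mathcal U_{\mathcal C}$ be the union of the children having the sign of $\mathcal C$ and index at least $j$. It is disjoint from $\mathcal C^-$. We have

$$d(z,x)\ge hq^{j-1}/2\qquad(x\in\mathcal C,\ z\in\mathcal D\setminus\mathcal U_{\mathcal C}). \tag{4.4}$$

Indeed, $\|z-x\|$ is at least $h(q^{j-1}-q^j)-2\varepsilon_l$ for a child of the same sign and smaller index. It is at least $2h-2\varepsilon_l$ for a child of the opposite sign, and at least $4\varepsilon_{l-1}$ outside the fixed cell.

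We claim that some child has $\mathcal S(y_{\mathcal C},\nu_{\mathcal C})\not\subset\mathcal U_{\mathcal C}$. Suppose not, and choose $z_{\mathcal C}\in\mathcal S(y_{\mathcal C},\nu_{\mathcal C})$ for each child. Every $w\in\mathcal C^-$ fits $y_{\mathcal C}$ to within $\varepsilon_l$, and so better than $z_{\mathcal C}$ does, yet it is not in $\mathcal S(y_{\mathcal C},\nu_{\mathcal C})$. By (4.1),

$$\mathcal J(w)>\mathcal J(z_{\mathcal C})\qquad(w\in\mathcal C^-).$$

But each of the finitely many points $z_{\mathcal C}$ lies in some child, and every child is the predecessor of another. So none of these points has the least penalty among them, which is absurd.

Starting from $\mathcal D$, choose such a child at each level, and let $\bar x$ be the common point of these nested cells. At level $l$ take the corresponding $y_{\mathcal C}$ and $\nu_{\mathcal C}$, and a point $z_l\in\mathcal S(y_{\mathcal C},\nu_{\mathcal C})\setminus\mathcal U_{\mathcal C}$. By (4.3) and (4.4), the quotient in the theorem is at least $1/(8q)=2^{l-2}$. □

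Take $W(\lambda)=\exp(\lambda-1)$, and note that $e_R(\bar x,c\nu)\le W(c)\,e_R^W(\bar x,\nu)$ for $c\ge1$. It follows that the simpler estimate $d(x,\bar x)\le c\,[e_R(\bar x,c\nu)+\nu]$ is unattainable in general, even with $c$ depending on $\bar x$.

## 5 An Illustrative Application

Let $\mathcal X=L^2(0,1)$, and consider the Hammerstein operator

$$\bar F(x):=\mathbf T(g\circ x).$$

Here $\mathbf T$ is a compact injective linear map into a Hilbert space. The function $g$ is an increasing bi-Lipschitz bijection of $\mathbf R$, and $L$ denotes the Lipschitz constant of $g^{-1}$. The operator $\bar F$ is continuous and maps bounded sets to precompact sets.

The usual theory need not apply. Suppose $g(0)=0$, $g(3)=1$ and $g(4)=2$, and let $\bar x\equiv3$. Let $x_n$ take the values 0 and 4 alternately on intervals of length $1/(2n)$. Then $g\circ x_n\rightharpoonup1$, so $\bar F(x_n)\to\bar y$, while $x_n\rightharpoonup2$. Thus the graph is not weakly closed.

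Moreover, $\|x_n\|^2=8<9=\|\bar x\|^2$. With exact data and the penalty $\|x\|^2$, the infimum in (1.2) is therefore at most $8\alpha$. Approximate minimizers with tolerance $o(\alpha)$ have squared norm at most $8+o(1)$ and cannot converge to $\bar x$.

On the other hand, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\mathbf T$, and let $\mathbf P_n$ project on its first $n$ right singular vectors. Put

$$e(x,s):=\min\Big\{1,\ L\inf_{n\ge1}\big[\|(\mathbf I-\mathbf P_n)(g\circ x)\|+s/\sigma_n\big]\Big\}.$$

If $\|\mathbf T(u-u')\|\le s$ and $n\le n'$, then

$$\|u-u'\|\le\|(\mathbf I-\mathbf P_n)u\|+\|(\mathbf I-\mathbf P_{n'})u'\|+s/\sigma_{n'}.$$

This gives (2.1)(ii). Also $e(x,\lambda s)\le\lambda e(x,s)$ for $\lambda\ge1$, so $e^W=e$ for the weight $W(\lambda)=\lambda$.

Theorems 1 and 4 now provide a penalty with finite sublevel sets such that, for every $\bar x\in L^2(0,1)$ and every $\nu>0$,

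$$d(x,\bar x)\le C\Big\{L\inf_{n\ge1}\big[\|(\mathbf I-\mathbf P_n)(g\circ\bar x)\|+\nu/\sigma_n\big]+(1+\|\bar x\|)\nu\Big\},$$

with $C$ an absolute constant. Up to that constant and the term of order $\nu$, this is the usual error bound for spectral truncation at the level best suited to the unknown solution. Of course, the substitution $u=g\circ x$ linearizes this example. We used it only to verify (2.1)(ii), and any other estimate of that form would serve equally well.

## References

[1] Abry, M. and J. J. Dijkstra, "On topological Kadec norms", Math. Ann. **332** (2005), pp. 759–765.

[2] Belenkin, A., M. Hartz, and T. Schuster, "A note on Γ-convergence of Tikhonov functionals for nonlinear inverse problems", arXiv:2208.05780 (2022).

[3] Darji, U. B. and M. J. Evans, "Recovering Baire 1 functions", Mathematika **42** (1995), pp. 43–48.

[4] Domar, Y., "On the existence of a largest subharmonic minorant of a given function", Ark. Mat. **3** (1957), pp. 429–440.

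[5] Ekeland, I., "On the variational principle", J. Math. Anal. Appl. **47** (1974), pp. 324–353.

[6] Engl, H. W., K. Kunisch, and A. Neubauer, "Convergence rates for Tikhonov regularisation of non-linear ill-posed problems", Inverse Problems **5** (1989), pp. 523–540.

[7] Flemming, J., "Existence of variational source conditions for nonlinear inverse problems in Banach spaces", J. Inverse Ill-Posed Probl. **26** (2018), pp. 277–286; see also arXiv:1709.05809.

[8] Hofmann, B., B. Kaltenbacher, C. Pöschl, and O. Scherzer, "A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators", Inverse Problems **23** (2007), pp. 987–1010.

[9] Hofmann, B. and R. Plato, "Convergence results and low order rates for nonlinear Tikhonov regularization with oversmoothing penalty term", arXiv:1911.00669 (2019).

[10] Lecomte, D., "How can we recover Baire class one functions?", Mathematika **50** (2003), pp. 171–198.

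[11] Liskovets, O. A., "The principle of the smoothing functional in the discretized regularization method" (in Russian), Differ. Uravn. **14** (1978), pp. 2244–2248.

[12] Lorenz, D. and N. Worliczek, "Necessary conditions for variational regularization schemes", arXiv:1204.0649 (2012).

[13] Seidman, T. I. and C. R. Vogel, "Well-posedness and convergence of some regularization methods for nonlinear ill-posed problems", Inverse Problems **5** (1989), pp. 227–238. Theorem numbers refer to the preprint version.

[14] Vinokurov, V. A., "The notion of regularizability for discontinuous mappings", USSR Comput. Math. Math. Phys. **11**, no. 5 (1971), pp. 1–21.
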